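# A Sharp $\mathcal L_2$-Gain Threshold for Replay Attack Detection in Lipschitz Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watermarks expose replay attacks at the price of a standing loss of control performance. We determine how the best detection delay depends on this loss, over all causal controllers, watermarks and detectors without false alarms. The plant is globally Lipschitz, strictly proper and regulated at an equilibrium. It has linear input and output maps, and bounded noise on every state and sensor. We assume a strictly dissipative nominal controller with gain $\gamma_0$, and two test inputs that the noise cannot confuse. Performance is specified by an $\mathcal L_2$ gain $\gamma>\gamma_0$ from the noise to the state and input, and by a standing loss $\varepsilon$. Both must hold for every noise and watermark realization. We find a threshold $\gamma_\star$, computed from two Riccati equations of the linearized plant. As $\varepsilon\to0$, the optimal delay is of order $1/\varepsilon$ if $\gamma<\gamma_\star$. If $\gamma>\gamma_\star$, it is $(1+o(1))\ln(1/\varepsilon)/(2\lambda(\gamma))$, where $\lambda(\gamma)$ is the growth exponent of an explicit bilinear system. The logarithmic delay is attained by a controller that amplifies its own watermark under replay.

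**Index Terms.** Cyber-physical systems, nonlinear systems, replay attack detection, $\mathcal L_2$ gain, fundamental limits.

## I. Introduction

In a replay attack, recorded sensor data are sent to the controller while the plant is being manipulated. The attack needs no model, and the data pass the usual residual tests. The standard defense is a physical watermark, that is, a private excitation whose effect must appear in the measurements [2]–[4]. Since the excitation disturbs the plant, the basic question is how much performance must be given up for detection.

For linear Gaussian plants, the cost has been reduced by optimizing the watermark covariance [3], by periodic scheduling [5], by watermarking only when the posterior probability of an attack is high [6], and by joint design with an $\mathcal H_2$ controller [7]. Other schemes avoid the cost by adding filters on the sensor side [8], [9]. We consider defenses located entirely in the control center.

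Chen, Cecilia, Wang, Astolfi and Liu [1] treat nonlinear plants with bounded noise. They measure detection and performance loss by incremental gains, and co-design the watermark, controller and observer by iterated matrix inequalities. Their conditions are sufficient, their optimum is local, and their detection index needs a feedthrough term. They also note, as [3] did for linear plants, that a controller which diverges under replay would reveal the attack. They set this option aside, because such a controller is hard to design and lets the attacker provoke instability.

This leaves open what the best possible co-design achieves. We answer the question for small standing loss $\varepsilon$, in the worst-case setting of Section III and under Assumptions 1 and 2. The contributions are as follows.

- We prove a threshold law for the optimal delay over all defenders (Theorem 1). Below a gain $\gamma_\star$, the delay is of order $1/\varepsilon$. Above it, the delay is logarithmic in $1/\varepsilon$, and we identify the leading constant. The value $\gamma=\gamma_\star$ is not covered.
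- The same threshold decides whether detection is possible with no standing loss (Theorem 2). Above it, an attack launched at time $T$ can be detected in time $O(\ln T)$. Below it, every defender can be led into a state in which arbitrarily long replays go unnoticed.
- An exogenous watermark on a fixed observer-based controller with finite gain under replay has delay at least of order $1/\varepsilon$ (Proposition 2). Above the threshold, our design needs exponentially less loss for the same delay.
- Our design makes the controller unstable only in a small ball and keeps the closed-loop gain bound globally. It needs no feedthrough. It stays bounded under bounded replays if the nominal controller is input-to-state stable.

The threshold has an antecedent in linear time-invariant theory. A controller with a large stability margin must stabilize all nearby plants [10], and a controller under replay is in effect connected to the zero plant. Our lower bound covers nonlinear, time-varying and randomized defenders and also determines the delay. To our knowledge, no such law was known even for linear plants.

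**Notation.** We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $|x|_X^2=x^\top Xx$, and $\|u\|_{[a,b]}^2=\int_a^b|u|^2dt$. The interval is omitted when clear. The spectral radius is $\operatorname{spr}$. The letters $c$ and $M$ denote positive constants that may change from line to line.

## II. Preliminaries on $\mathcal H_\infty$ Control and a Growth Exponent

Consider the linear system
$$\dot x=Ax+Bu+\omega,\qquad y=Cx+\nu,\qquad z=\operatorname{col}(Hx,u),\tag{1}$$
with $x\in\mathbb R^n$, $w=\operatorname{col}(\omega,\nu)$ and $Q=H^\top H\succ0$. Call $\gamma$ *feasible* if some linear time-invariant output feedback stabilizes (1) with gain less than $\gamma$ from $w$ to $z$. For feasible $\gamma$, by [11, Theorem 3], the equations
$$\begin{aligned}A^\top X+XA+Q-X(BB^\top-\gamma^{-2}I)X&=0,\\ AY+YA^\top+I-Y(C^\top C-\gamma^{-2}Q)Y&=0\end{aligned}\tag{2}$$
have solutions $X,Y\succ0$ such that $S:=\gamma^2Y^{-1}-X\succ0$ and both
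$$A_X:=A-(BB^\top-\gamma^{-2}I)X,\qquad A_Y:=A-Y(C^\top C-\gamma^{-2}Q)$$
are Hurwitz. These solutions are continuous in $\gamma$ by the implicit function theorem. Put
$$\hat B=\gamma^2S^{-1}Y^{-1}B,\quad \hat L=\gamma^2S^{-1}C^\top,\quad \hat A=A_X-\hat LC,\quad \Gamma(s)=C(sI-\hat A)^{-1}\hat B .$$
To any data $(u,y)$ we attach the filter
$$\dot p=\hat Ap+\hat Bv+\hat Ly,\qquad v=u+B^\top Xp,\qquad r=y-Cp.\tag{3}$$
Here $v$ is the deviation from the central $\mathcal H_\infty$ control, and $r$ is the innovation. The next lemma is the classical completion of squares [11], [12], in the form we need.

**Lemma 1.** *Let $\pi=Sp$ and $F=A+Y^{-1}$. Then $-F$ is Hurwitz and*
$$\dot\pi=-F^\top\pi+\gamma^2(Y^{-1}Bu+C^\top y).\tag{4}$$
*Along (1) and (3), the function $U=|x|_X^2+|x-p|_S^2$ satisfies*
$$\dot U=\gamma^2|w|^2-|z|^2+|v|^2-\gamma^2|r|^2-\gamma^2|\omega-\omega^\circ|^2,\qquad \omega^\circ:=Y^{-1}x-\gamma^{-2}\pi.\tag{5}$$

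The proof is in Appendix A.

By (5), the gain $\gamma$ is kept as long as the energy spent on $v$ does not exceed the energy received through $\gamma r$. One scalar state suffices to enforce this. For bounded measurable vector functions $k$ and $l$, consider the controller with state $\psi=\operatorname{col}(p,q)\in\mathbb R^{n+1}$,
$$\begin{aligned}\dot p&=\hat Ap+\hat Bkq+\hat Ly,\\ \dot q&=\gamma l^\top(y-Cp)-\tfrac12(|k|^2+|l|^2)q,\\ u&=-B^\top Xp+kq.\end{aligned}\tag{6}$$
It has $v=kq$ and
$$\tfrac{d}{dt}q^2=\gamma^2|r|^2-|v|^2-|\gamma r-lq|^2.\tag{7}$$
Conversely, take a solution of (3) with bounded data on a compact interval, and a function $q>0$ with $\frac d{dt}q^2=\gamma^2|r|^2-|v|^2$. Then $(p,q)$ solves (6) for
$$k=v/q,\qquad l=\gamma r/q.\tag{8}$$
The idea of realizing a signal pair by a causal contraction comes from converse small-gain theorems [13].

**Definition 1 (Growth exponent).** Let $\mathcal M_\gamma$ be the set of transition matrices of (6) over $[0,1]$, with $y=0$, for all choices of $k$ and $l$. Define
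$$\lambda(\gamma)=\lim_{j\to\infty}\frac1j\ln\sup\{|\Phi_j\cdots\Phi_1|:\Phi_i\in\mathcal M_\gamma\}.$$

**Lemma 2.** *For feasible $\gamma$, the following hold.*

*(a) The function $\lambda$ is finite, nonnegative and continuous.*

*(b) If $\mu>\lambda(\gamma)$, then $|\psi(t)|\le Me^{\mu(t-t')}(|\psi(t')|+\|y\|_{[t',t]})$ for $t\ge t'$, with $M$ independent of $k,l$. If $\mu<\lambda(\gamma)$, some $k,l$ with an integer period $P$ give a monodromy matrix with spectral radius above $e^{\mu P}$.*

*(c) Let $\mu>0$. If $\hat A-\mu I$ is Hurwitz and $\gamma|\Gamma(s)|<1$ for $\operatorname{Re}s\ge\mu$, then $\lambda(\gamma)\le\mu$. If $\gamma|\Gamma(\mu)|>1$, then $\lambda(\gamma)\ge\mu$.*

*(d) $\lambda(\gamma)=0$ if and only if $\hat A$ is Hurwitz and $\gamma\|\Gamma\|_{\mathcal H_\infty}\le1$.*

*(e) If $C(sI-A)^{-1}B\not\equiv0$, then $\lambda(\gamma)>0$ for all large $\gamma$.*

The proof is in Appendix B.

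## III. Problem Formulation

### A. System Description

We study the plant of [1] without feedthrough,
$$\dot x=f(x)+Bu+\omega,\qquad y=Cx+\nu,\qquad x(0)=0,\tag{9}$$
with $z$ and $w$ as in (1). The map $f$ is $\mathcal C^1$ and globally Lipschitz, and $f(0)=0$. Put $A=\frac{\partial f}{\partial x}(0)$ and $g(x)=f(x)-Ax$. A noise is *admissible* if it is measurable and $|\omega|\le\bar\omega$, $|\nu|\le\bar\nu$, where $\bar\omega,\bar\nu>0$. Let $\bar w^2=\bar\omega^2+\bar\nu^2$.

**Assumption 1.** There is a nominal controller $\dot\zeta=f_c(\zeta)+Ly$, $u=\kappa(\zeta)$, where $f_c$ and $\kappa$ are $\mathcal C^1$, globally Lipschitz and zero at the origin. Its closed loop, with state $\chi=\operatorname{col}(x,\zeta)$, has a $\mathcal C^1$ function $V$ such that
$$c_1|\chi|^2\le V\le c_2|\chi|^2,\qquad|\nabla V|\le c_3|\chi|,\qquad\dot V\le\gamma_0^2|w|^2-|z|^2-c_4|\chi|^2\tag{10}$$
for all $\chi$ and $w$, with positive constants $c_i$ and $\gamma_0$.

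The observer-based design of [1, Lemma 3], with positive decay rates, satisfies this assumption with a quadratic $V$ and some $\gamma_0$. For linear plants, every feasible $\gamma_0$ can be used. By (10), the linearized nominal loop is exponentially stable. Scaling $w$ to zero shows that its gain is at most $\gamma_0$. Hence every $\gamma>\gamma_0$ is feasible.

**Assumption 2.** There are $R>\gamma_0\bar w\sqrt{c_2/(c_1c_4)}$, $\sigma>0$ and bounded inputs $u^0,u^1$ on $[0,\sigma]$ such that $\mathcal Y_0\cap\mathcal Y_1=\emptyset$. Here $\mathcal Y_i$ is the set of outputs produced by $u^i$ under admissible noise from initial states of norm at most $R$.

This is the separation condition of active fault diagnosis [15]. By Gronwall's inequality, it holds for small noise bounds whenever some bounded input moves the noise-free output. It holds for all noise bounds if $f(x)-A_\infty x$ is bounded for a matrix with $C(sI-A_\infty)^{-1}B\not\equiv0$: take $u^0=0$ and $u^1$ large. The drift of the robot in [1] has this form.

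### B. Defenders and Replay Attack

The control center has a private *key*, a sequence of independent random variables drawn one at each integer time. A *defender* is any causal measurable rule that maps the key and a locally bounded received signal to a locally bounded input and an alarm time. We require only that its loop with (9) has a unique solution on every interval $[0,t]$, for each key and admissible noise.

A *healthy history* on $[0,t]$ consists of key values up to time $t$, an admissible noise, and the resulting attack-free trajectory. Write
$$J_\gamma[a,b]=\|z\|_{[a,b]}^2-\gamma^2\|w\|_{[a,b]}^2 .$$

**Definition 2.** A defender is *$(\gamma,\varepsilon)$-admissible* if there is $b<\infty$ such that every healthy history on every interval $[0,t]$ has no alarm and satisfies
$$J_\gamma[0,t]\le\varepsilon t+b.\tag{11}$$

Without noise the nominal trajectory is zero, so $\varepsilon$ bounds the mean power of the deviation caused by the defense. It plays the role of the loss rate in [1, Theorem 2]. The gain $\gamma$ quantifies the stability constraint of the co-design problem there. As usual in robust control, (11) holds path by path, so it also covers disturbances that react to the input, such as model errors.

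After a healthy history on $[0,T]$, a replay with lag $T_r$ sends $y^a(t)=y(t-T_r)$ to the defender. Any simultaneous actuator attack is invisible to the defender and plays no role. Fix $\alpha\in(0,1)$.

**Definition 3.** A defender has *delay* $\tau$ if, after every healthy history on any $[0,T]$ and for every $T_r\in[\tau,T]$, the replay raises the alarm by time $T+\tau$ with probability at least $1-\alpha$. The probability is over the key values drawn after $T$. Let $\tau^*(\gamma,\varepsilon)$ be the infimum of the delays of all $(\gamma,\varepsilon)$-admissible defenders.

The worst case over the past follows Lorden [16]. A defender with delay $\tau$ also has every larger delay. We address two problems.

- **P1)** How does $\tau^*(\gamma,\varepsilon)$ behave as $\varepsilon\to0$?
- **P2)** When can replays be detected with $\varepsilon=0$?

**Remark 1.** If $y=Cx+Du+\nu$ with $D\ne0$, then P1) degenerates. The constant inputs $u^0=0$ and $u^1$, with $|Du^1|>2(|C|R+\bar\nu)$, satisfy Assumption 2 for arbitrarily small $\sigma$. A test then costs $O(\sigma)$, and one test per unit time gives a delay independent of $\varepsilon$. This is why we treat $D=0$.

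## IV. Limits on Replay Attack Detection

The lower bounds rest on one observation. While the input remains small, admissible noise can imitate a replay. The defender's reaction to the replay then occurs in a healthy history, where it is charged in (11).

In the next lemma, time is measured from the end of a given healthy history, whose final state is $x_0$. The defender receives a signal $y$ on $[0,t_1]$ and any further key values, and responds with $u$. Run (3) from $p(0)=0$, and set
$$W(t)=\|v\|_{[0,t]}^2-\gamma^2\|r\|_{[0,t]}^2 .$$

**Lemma 3 (Imitation).** *For every feasible $\gamma$ and every $\eta>0$, there are $h\ge1$ and $\rho,M_0>0$, independent of the defender, with the following property. Suppose that $t_1\ge h$ and*
$$|x_0|^2+\|u\|^2_{[0,h]}+\|y\|^2_{[0,t_1]}+\sup_{[0,t_1]}|y|^2\le\delta\le\rho,\qquad\|u\|^2_{[0,t_1]}\le\rho.\tag{12}$$
*Then the history has a healthy continuation to time $t_1+h$ that has the same key and data $(u,y)$ on $[0,t_1]$ and satisfies*
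$$J_\gamma[0,t_1+h]\ge W(t_1)-\eta\|u\|_{[0,t_1]}^2-M_0\delta.\tag{13}$$

The proof is in Appendix C. The lemma puts a minimum price on each opportunity for detection.

**Proposition 1.** *Let Assumption 1 hold and let $\gamma_0<\gamma<\gamma'$. Suppose that either $\mu>\lambda(\gamma')$ or $\mu=\lambda(\gamma')=0$. Then there are $h,c>0$ such that the following holds for every defender without false alarms and every $\tau\ge h$.*

*Continue a healthy history on $[0,t_0]$ with zero noise until $t_0+\tau$, and then replay with lag $\tau$. If some continuation of the key raises the alarm by $t_0+2\tau$, then the history on $[0,t_0]$ has a healthy continuation to some $t_2\in[t_0+\tau,t_0+3\tau]$ with*
$$J_\gamma[t_0,t_2]\ge ce^{-2\mu\tau}.$$

The usual additive architecture obeys a stronger bound at every gain.

**Proposition 2.** *Let Assumption 1 hold. Fix an observer-based controller*
$$\dot{\hat x}=f(\hat x)+Bu+L_o(y-C\hat x),\qquad\hat x(0)=0,\qquad u=\kappa_o(\hat x)+v_o,$$
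*with $\kappa_o$ Lipschitz and $\kappa_o(0)=0$. Suppose that, for arbitrary external signals $y$ and $v_o$ and all $t\ge T$,*
$$\|u\|_{[T,t]}\le M\big(|\hat x(T)|+\|y\|_{[T,t]}+\|v_o\|_{[T,t]}\big).$$
*Then there is $c>0$ such that, for small $\varepsilon$, every $(\gamma,\varepsilon)$-admissible defender of this form whose watermark $v_o$ depends only on time and the key has delay at least $c/\varepsilon$, whatever its detector.*

Both propositions are proved in Appendix D.

## V. Design of a Self-Amplifying Watermark

Throughout this section, Assumptions 1 and 2 hold, $\gamma>\gamma_0$, and $0<\mu<\lambda(\gamma)$.

### A. Confining the Instability

Choose $\gamma_1\in(\gamma_0,\gamma)$ with $\lambda(\gamma_1)>\mu$. Take (6) at level $\gamma_1$, with the periodic $k,l$ of Lemma 2(b). Replace $P$ by a multiple, so that $P\ge\sigma$. Add a damping term $-\eta_0q$ to $\dot q$, with $\eta_0>0$ so small that the spectral inequality persists. Write the resulting *amplifier* as
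$$\dot\psi=A_1(t)\psi+L_1(t)y,\qquad u=K_1(t)\psi,\tag{14}$$
and let $\Phi$ be the transition matrix of $A_1$. There are a complex unit vector $\ell$, a real unit vector $\psi_0$ and a number $\Lambda$ with
$$\ell^*\Phi(P,0)=\Lambda\ell^*,\qquad|\Lambda|>e^{\mu P},\qquad\ell^*\psi_0\ne0.\tag{15}$$

The amplifier is unstable and is designed only for the linearized plant. We combine it with the nominal controller, using the state $\xi=\operatorname{col}(\zeta,\psi,\Delta)$ with $\xi(0)=0$:
$$\begin{aligned}\dot\zeta&=f_c(\zeta)+L(y-\theta C\Delta),\\ \dot\psi&=A_1\psi+L_1\big(y+(1-\theta)C\Delta\big)+d_\psi,\\ \dot\Delta&=A\Delta+B\big(K_1\psi-\kappa(\zeta)\big),\\ u&=(1-\theta)\kappa(\zeta)+\theta K_1\psi+d_u,\qquad\theta=\Theta(|\xi|).\end{aligned}\tag{16}$$
The signal $d=\operatorname{col}(d_u,d_\psi)$ is specified below. Let $\mathbf x=\operatorname{col}(x,\xi)$.

**Lemma 4.** *For every sufficiently small $\rho_2>0$, there are $\rho_1\in(0,\rho_2)$ and a smooth $\Theta:[0,\infty)\to[0,1]$, equal to $1$ on $[0,\rho_1]$ and to $0$ on $[\rho_2,\infty)$, with the following property. The loop (9), (16) has a $\mathcal C^1$ function $\mathcal V\ge0$ with $\mathcal V(0)=0$ that satisfies, globally,*
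$$\dot{\mathcal V}\le\gamma^2|w|^2-|z|^2-c\big(|\mathbf x|^2+|w|^2+|d|^2\big)+M|d|^2.\tag{17}$$

The proof is in Appendix E. It uses the convexity of the set of closed-loop maps [18] and an interpolation of storage functions in the spirit of [17].

**Remark 2.** Suppose that the nominal controller is input-to-state stable with respect to $y$. Since $|\theta C\Delta|\le|C|\rho_2$, the state $\zeta$ is bounded for every bounded received signal. The pair $(\Delta,\psi)$ obeys the exponentially stable loop (1), (14), with inputs that are bounded when $d$ is. Thus a bounded replay cannot make (16) diverge.

### B. Seeds and Tests

Divide time into blocks $[jP,(j+1)P]$. Call a block *loud* if $|\xi|>\rho_1$ somewhere in it, and *quiet* otherwise. The parameters are an integer $N$, an amplitude $\bar a\le1$, and a deterministic sequence $0<\underline a_j\le\bar a$. At time $jP$, the defender draws $\varrho_j$ uniformly from $[-1,1]$, together with an independent fair bit $i_j$.

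1. **Seed.** Let $a_j=\bar a$ if block $j-1$ was loud, and $a_j=\underline a_j$ otherwise. In block $j$, apply $d_\psi(t)=a_j\varrho_jP^{-1}\Phi(t,jP)\psi_0$.
2. **Test.** After every $N$-th loud block, begin the next block $j$ with a test. For a time $\sigma$, choose $d_u$ so that the input equals $u^{i_j}$. Outside tests, $d_u=0$.
3. **Alarm.** Raise the alarm if the signal received during the test is not in $\mathcal Y_{i_j}$.

In healthy operation, loud blocks dissipate enough in (17) to pay for the tests and the large seeds. Under replay the loop is open, so a small seed grows exponentially until it makes a block loud.

**Proposition 3.** *One can choose $\rho_2$, $\bar a$ and $N$, independently of $(\underline a_j)$, so that the following hold with constants independent of $(\underline a_j)$.*

*(a) No healthy history raises the alarm, and $J_\gamma[0,t]\le M\sum_{jP\le t}\underline a_j^2$.*

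*(b) After any healthy history on $[0,T]$, let the received signal be any locally bounded function fixed at time $T$. Put $j_T=\lfloor T/P\rfloor+1$. With probability at least $1-\alpha$, the alarm is raised within time $\mu^{-1}\ln(1/\underline a_{j_T})+M$.*

The proof is in Appendix F. Part (b) also covers looped, spliced and simulated records, provided they are prepared before the attack.

## VI. The Optimal Tradeoff

Define
$$\gamma_\star=\inf\{\gamma>\gamma_0:\ \hat A\text{ is not Hurwitz, or }\gamma\|\Gamma\|_{\mathcal H_\infty}>1\},$$
where $\hat A$ and $\Gamma$ are computed at level $\gamma$. By Lemma 2, this is the infimum of the $\gamma>\gamma_0$ with $\lambda(\gamma)>0$. It is finite whenever $C(sI-A)^{-1}B\not\equiv0$. The first theorem answers P1).

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then $\lambda$ is nondecreasing on $(\gamma_0,\infty)$, and the following hold.*

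*(i) If $\gamma>\gamma_\star$, then $\lambda(\gamma)>0$ and*
$$\lim_{\varepsilon\to0}\frac{\tau^*(\gamma,\varepsilon)}{\ln(1/\varepsilon)}=\frac1{2\lambda(\gamma)}.$$

*(ii) If $\gamma_0<\gamma<\gamma_\star$, there are $c,M>0$ such that $c/\varepsilon\le\tau^*(\gamma,\varepsilon)\le M/\varepsilon$ for all small $\varepsilon$.*

*Proof.* Take $\gamma'$ and $\mu$ as in Proposition 1, and a $(\gamma,\varepsilon)$-admissible defender with delay $\tau$. Put $\tau'=\max\{\tau,h\}$. Since $1-\alpha>0$, Proposition 1 applies with $\tau'$ after every healthy history. Applying it $j$ times gives a healthy history of length at most $3j\tau'$ with $J_\gamma\ge jce^{-2\mu\tau'}$. Letting $j\to\infty$ in (11) yields
$$3\tau'\varepsilon\ge ce^{-2\mu\tau'}.\tag{18}$$

If $\gamma<\gamma_\star$, choose $\gamma'\in(\gamma,\gamma_\star)$ and $\mu=0$. Then (18) gives the lower bound in (ii).

For any $\gamma>\gamma_0$ and $\mu>\lambda(\gamma)$, continuity provides $\gamma'>\gamma$ with $\mu>\lambda(\gamma')$. So (18) gives
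$$\liminf_{\varepsilon\to0}\frac{\tau^*(\gamma,\varepsilon)}{\ln(1/\varepsilon)}\ge\frac1{2\mu}.$$
If $0<\mu<\lambda(\gamma)$, Proposition 3 with $\underline a_j=c\sqrt\varepsilon$ gives $\tau^*(\gamma,\varepsilon)\le\ln(1/\varepsilon)/(2\mu)+M$.

Hence the limit in (i) holds for every $\gamma>\gamma_0$, with the convention $1/0=\infty$. Since $\tau^*$ is nonincreasing in $\gamma$, the function $\lambda$ is nondecreasing, and (i) follows.

For the upper bound in (ii), use the nominal controller and run one test every $\lceil M'/\varepsilon\rceil$ time units. By (10), $\dot V\le\gamma_0^2|w|^2-|z|^2+M|d_u|^2$. Step 1 of Appendix F, with $\theta\equiv0$, shows for small $\varepsilon$ that there are no false alarms and that each test has bounded cost. Thus (11) holds if $M'$ is large. Under replay, each test raises the alarm with conditional probability at least $1/2$, so $\lceil\log_2(1/\alpha)\rceil$ tests suffice. ∎

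The second theorem answers P2).

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) Let $\gamma>\gamma_\star$, $0<\mu<\lambda(\gamma)$ and $b>0$. There are a constant $M$ and a $(\gamma,0)$-admissible defender, with constant $b$ in (11), with the following property. Every attack signal fixed at its starting time $T\ge1$ is detected within time $(\ln T)/(2\mu)+M$ with probability at least $1-\alpha$, provided the attack lasts that long.*

*(ii) Let $\gamma_0<\gamma<\gamma_\star$. There is $h>0$ such that every $(\gamma,0)$-admissible defender has a healthy history on some $[0,t_0]$ with the following property. For every $\tau\ge h$, if the noise vanishes on $[t_0,t_0+\tau]$ and this record is then replayed, no key raises the alarm during the replay.*

*Proof.* For (i), choose $\mu'\in(\mu,\lambda(\gamma))$. Apply Proposition 3 with $\mu'$ in place of $\mu$ and with $\underline a_j=a(j+1)^{-\mu'/(2\mu)}$. This sequence is square summable, so a small $a$ gives $J_\gamma\le b$. Part (b) gives the delay.

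For (ii), take $\gamma'\in(\gamma,\gamma_\star)$, and take $h$ and $c$ from Proposition 1 with $\mu=0$. The supremum of $J_\gamma[0,t]$ over all healthy histories is finite. Choose a history within $c/2$ of this supremum. An alarm would give a healthy continuation that exceeds it. ∎

**Remark 3.** The function $\lambda$ depends only on the linearization. The noise bounds, the confidence level and the nonlinear part of $f$ affect the assumptions and the lower-order terms, but not the limit in Theorem 1(i).

## VII. Special Case: A Scalar Plant

Consider
$$\dot x=-2x+\sin x+u+\omega,\qquad y=x+\nu,\qquad z=\operatorname{col}(x,u),$$
with arbitrary positive noise bounds. Since $xf(x)\le-x^2$, Assumption 1 holds for every $\gamma_0>1$, with $u=0$, $\dot\zeta=-\zeta$ and $V=\gamma_0^2|\chi|^2$. Assumption 2 holds with $A_\infty=-2$.

Here $A=-1$. With $b_\gamma=\sqrt{2-\gamma^{-2}}$, we find
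$$X=Y=\frac1{1+b_\gamma},\qquad\hat B=\frac{\gamma^2}{\gamma^2-X^2},\qquad\Gamma(s)=\frac{\hat B}{s+b_\gamma+X\hat B}.$$
The two bounds in Lemma 2(c) coincide and give
$$\lambda(\gamma)=\max\Big\{0,\ \frac{\gamma^2}{\gamma+X}-b_\gamma\Big\}.$$
The second entry vanishes at $\gamma=(1+\sqrt5)/2$, where $b_\gamma^2=\gamma$, and it increases strictly from there on. Therefore
$$\gamma_\star=\frac{1+\sqrt5}2 .$$

Every gain above $1$ is achievable if attacks are ignored. Yet at $\gamma=1.5$, every defender with a large delay $\tau$ has standing loss at least $c/\tau$. At $\gamma=2$ we have $2\lambda=\sqrt7-2$, and the least standing loss is $e^{-(\sqrt7-2+o(1))\tau}$.

## VIII. Conclusion

Under Assumptions 1 and 2, the worst-case cost of replay detection changes abruptly at a gain that can be computed from the linearized plant. Below it, no defender improves on periodic testing by more than a constant factor. Above it, a locally unstable controller makes the loss exponentially small in the delay, with an exponent arbitrarily close to the best possible. We have not determined the order of the delay at $\gamma=\gamma_\star$ or the leading constant below the threshold. The lower bounds use the pathwise form of (11), and they make no claim about performance averaged over the key.

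## References

[1] T. Chen, A. Cecilia, L. Wang, D. Astolfi, and Z. Liu, "A nonlinear incremental approach for replay attack detection," arXiv:2603.27708, 2026.

[2] Y. Mo and B. Sinopoli, "Secure control against replay attacks," in *Proc. 47th Allerton Conf.*, pp. 911–918, 2009.

[3] Y. Mo, R. Chabukswar, and B. Sinopoli, "Detecting integrity attacks on SCADA systems," *IEEE Trans. Control Syst. Technol.*, vol. 22, no. 4, 2014.

[4] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proc. IEEE*, vol. 105, no. 2, 2017.

[5] C. Fang, Y. Qi, P. Cheng, and W. X. Zheng, "Optimal periodic watermarking schedule for replay attack detection in cyber-physical systems," *Automatica*, vol. 112, 108698, 2020.

[6] A. Naha, A. Teixeira, A. Ahlén, and S. Dey, "Quickest detection of deception attacks on cyber-physical systems with a parsimonious watermarking policy," arXiv:2201.09389, 2022.

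[7] R. Goyal, C. Somarakis, E. Noorani, and S. Rane, "Co-design of watermarking and robust control for security in cyber-physical systems," arXiv:2209.06267, 2022.

[8] R. M. G. Ferrari and A. M. H. Teixeira, "A switching multiplicative watermarking scheme for detection of stealthy cyber-attacks," *IEEE Trans. Autom. Control*, vol. 66, no. 6, 2021.

[9] D. Zhao, Y. Shi, S. X. Ding, Y. Li, and F. Fu, "Replay attack detection based on parity space method for cyber-physical systems," arXiv:2306.02020, 2023.

[10] G. Vinnicombe, "Frequency domain uncertainty and the graph topology," *IEEE Trans. Autom. Control*, vol. 38, no. 9, 1993.

[11] J. C. Doyle, K. Glover, P. P. Khargonekar, and B. A. Francis, "State-space solutions to standard $\mathcal H_2$ and $\mathcal H_\infty$ control problems," *IEEE Trans. Autom. Control*, vol. 34, no. 8, 1989.

[12] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

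[13] J. S. Shamma, "Robust stability with time-varying structured uncertainty," *IEEE Trans. Autom. Control*, vol. 39, no. 4, 1994.

[14] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, vol. 166, pp. 21–27, 1992.

[15] R. Nikoukhah, "Guaranteed active failure detection and isolation for linear dynamical systems," *Automatica*, vol. 34, no. 11, 1998.

[16] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, no. 6, 1971.

[17] V. Andrieu and C. Prieur, "Uniting two control Lyapunov functions for affine systems," *IEEE Trans. Autom. Control*, vol. 55, no. 8, 2010.

[18] D. C. Youla, H. A. Jabr, and J. J. Bongiorno, "Modern Wiener–Hopf design of optimal controllers, Part II: The multivariable case," *IEEE Trans. Autom. Control*, vol. 21, no. 3, 1976.

## Appendix

### A. Proof of Lemma 1

The second equation in (2) reads $A_YY=-YF^\top$, so $-F$ is Hurwitz. Multiply that equation by $\gamma Y^{-1}$ on both sides and subtract the first. With $\tilde A=A+\gamma^{-2}X$, this gives
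$$S\tilde A+\tilde A^\top S+\gamma^{-2}S^2-\gamma^2C^\top C+XBB^\top X=0.\tag{A.1}$$
Since $\hat B=B+S^{-1}XB$, the filter (3) can be written as
$$\dot p=\tilde Ap+Bu+\hat Lr+S^{-1}XBv .$$
Multiplying by $S$ and using (A.1) gives (4).

Let $e=x-p$ and $\tilde\omega=\omega-\gamma^{-2}Xx$. The first equation in (2) gives
$$\tfrac d{dt}|x|_X^2=\gamma^2|\omega|^2-|z|^2+|v+B^\top Xe|^2-\gamma^2|\tilde\omega|^2 .$$
Moreover, $\dot e=\tilde Ae+\tilde\omega-\hat Lr-S^{-1}XBv$ and $r=Ce+\nu$. So (A.1) gives
$$\tfrac d{dt}|e|_S^2=\gamma^2|\nu|^2-\gamma^2|r|^2+|v|^2-|v+B^\top Xe|^2+\gamma^2|\tilde\omega|^2-\gamma^2|\tilde\omega-\gamma^{-2}Se|^2 .$$
The sum is (5), because $\gamma^{-2}(Xx+Se)=\omega^\circ$. ∎

### B. Proof of Lemma 2

*Parts (a) and (b).* By (6), (7) and Young's inequality,
$$\tfrac d{dt}|\psi|^2\le M(|\psi|^2+|y|^2)-\tfrac12|v|^2,\tag{B.1}$$
with $M$ independent of $k,l$. Thus $\mathcal M_\gamma$ is bounded. For $k=l=0$ the state $q$ is constant, so $\lambda\ge0$. Submultiplicativity and the Berger–Wang theorem for bounded sets of matrices [14] give
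$$e^{\lambda(\gamma)}=\inf_j\sup|\Phi_j\cdots\Phi_1|^{1/j}=\sup_j\sup\operatorname{spr}(\Phi_j\cdots\Phi_1)^{1/j},\tag{B.2}$$
where the inner suprema are over $\Phi_i\in\mathcal M_\gamma$.

Compare solutions at levels $\gamma$ and $\tilde\gamma$, with $y=0$, the same $k,l$, and the same unit initial state. The computation behind (B.1), applied to their difference, gives
$$\tfrac d{dt}|\psi-\tilde\psi|^2\le M|\psi-\tilde\psi|^2+o(1)\,(|\tilde p|^2+|\tilde v|^2)\qquad\text{as }\tilde\gamma\to\gamma,$$
uniformly in $k,l$. By (B.1), the last bracket has a bounded integral over $[0,1]$. So $\mathcal M_\gamma$ is continuous in the Hausdorff distance, and each inner supremum in (B.2) is continuous in $\gamma$. Hence $\lambda$ is both upper and lower semicontinuous.

The periodic claim in (b) follows from the last expression in (B.2). If $\mu>\lambda$, products of length $j$ have norm at most $Me^{\mu j}$. By (B.1), the response to $y$ over an interval of length at most one is bounded by $M\|y\|$. Summing over unit intervals gives the estimate in (b).

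*Part (c).* Under the first hypothesis, $\beta:=\gamma\sup_{\operatorname{Re}s\ge\mu}|\Gamma(s)|<1$, since $\Gamma$ vanishes at infinity. Let $y=0$ and $\|v\|_\mu=\|e^{-\mu\,\cdot}v\|_{[0,t]}$. By (7),
$$e^{-2\mu t}q(t)^2+\|v\|_\mu^2\le q(0)^2+\big(\beta\|v\|_\mu+M|p(0)|\big)^2 .$$
So $\|v\|_\mu\le M|\psi(0)|$, and then $|\psi(t)|\le Me^{\mu t}|\psi(0)|$. This proves $\lambda\le\mu$.

For the other direction, take $s$ outside the spectrum of $\hat A$, with $\operatorname{Re}s=\mu$. Put
$$v=\operatorname{Re}(v_0e^{st}),\qquad p=\operatorname{Re}\big((sI-\hat A)^{-1}\hat Bv_0e^{st}\big),\qquad q(t)^2=\int_{-\infty}^t\big(\gamma^2|Cp|^2-|v|^2\big).\tag{B.3}$$
If this integral is at least $ce^{2\mu t}$ for all $t$, then (8) gives a solution of (6) with $y=0$, and so $\lambda\ge\mu$. This is the case when $s=\mu$, $v_0$ is real and $\gamma|\Gamma(\mu)v_0|>|v_0|$.

*Part (d).* Suppose $\hat A$ is Hurwitz and $\gamma\|\Gamma\|_{\mathcal H_\infty}\le1$. The maximum principle gives $\gamma|\Gamma(s)|<1$ for $\operatorname{Re}s>0$, so $\lambda=0$ by (c).

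Now suppose that the condition fails. If $\hat A$ has an eigenvalue with positive real part, then $k=l=0$ gives $\lambda>0$. Otherwise, note that $\hat A+\hat LC=A_X$ and $\hat A+\hat BB^\top X=-S^{-1}F^\top S$ are Hurwitz. So every imaginary eigenvalue of $\hat A$ is controllable and observable, and is a pole of $\Gamma$. Whether or not there is such an eigenvalue, we can therefore find $v_0$ and $\Omega>0$, with $i\Omega$ outside the spectrum, such that $\gamma|\Gamma(i\Omega)v_0|>|v_0|$. For $s=\mu+i\Omega$, the integral in (B.3) equals
$$e^{2\mu t}\Big[\frac{\gamma^2|\Gamma(s)v_0|^2-|v_0|^2}{4\mu}+O(1)\Big]\qquad\text{as }\mu\downarrow0,$$
uniformly in $t$. Thus $\lambda\ge\mu>0$ for small $\mu$.

*Part (e).* Fix $u_0$ and $\Omega>0$, with $i\Omega$ outside the spectrum of $A$, such that $C(i\Omega I-A)^{-1}Bu_0\ne0$. Let $u=\operatorname{Re}(u_0e^{i\Omega t})$ and $y=0$. Take the sinusoidal solutions of (4) and of $\dot x=Fx+Bu-\gamma^{-2}\pi$. They solve (1) with $\omega=\omega^\circ$ and $\nu=-Cx$. Averaging (5) gives, for the complex amplitudes,
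$$|v_0|^2-\gamma^2|r_0|^2=|z_0|^2-\gamma^2|w_0|^2 .$$
Since $y=0$, the noise cancels the response to $u$, so $|w_0|\ge c$. Also $|z_0|\le M(1+|w_0|)$. Both constants are independent of $\gamma$. For large $\gamma$ we obtain $|v_0|<\gamma|r_0|$. If $\hat A$ is Hurwitz, then $r_0=-\Gamma(i\Omega)v_0$. So the condition in (d) fails. ∎

### C. Proof of Lemma 3

Let $E^2=\|u\|_{[0,t_1]}^2+\delta\le2\rho$. In this proof, $M$ is independent of $h$, $\rho$, $t_1$ and the data. The symbol $o(1)$ denotes a quantity that tends to zero as $h\to\infty$ and $\rho\to0$, uniformly in $t_1$ and the data.

*Step 1: a noise that explains the data.* The filter (4) is stable, so $\|\pi\|+\sup|\pi|\le ME$ on $[0,t_1]$, and $\|\pi\|_{[0,h]}\le M\sqrt\delta$. Solve
$$\dot x^\flat=Fx^\flat+Bu-\gamma^{-2}\pi,\qquad x^\flat(t_1)=p(t_1)$$
backward in time. Since $-F$ is Hurwitz, $\|x^\flat\|+\sup|x^\flat|\le ME$. Integrating from $h$ back to $0$ shows that $m:=x_0-x^\flat(0)$ satisfies
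$$|m|\le Me^{-ch}E+M\sqrt\delta .$$
Define
$$x=x^\flat+\max\{1-t,0\}\,m,\qquad\omega^{\rm lin}=\dot x-Ax-Bu,\qquad\omega=\omega^{\rm lin}-g(x),\qquad\nu=y-Cx .$$
Then $x$ solves the plant equation from $x_0$ and has output $y$. The difference $\omega^{\rm lin}-\omega^\circ$ is supported in $[0,1]$ and bounded by $M|m|$. Hence $\sup|w|\le ME$, and $w$ is admissible for small $\rho$. By causality and uniqueness, this is a healthy continuation with the given data.

Integrate (5) with the noise $(\omega^{\rm lin},\nu)$. We have $U(0)\ge0$ and $U(t_1)=|x_1|_X^2$, where $x_1=x(t_1)=p(t_1)$. Also $\|\omega^{\rm lin}\|\le ME$ and $\|g(x)\|\le o(1)E$. Therefore
$$J_\gamma[0,t_1]\ge W(t_1)-|x_1|_X^2-o(1)E^2-M\delta.\tag{C.1}$$

*Step 2: recovering the terminal term.* On $[t_1,t_1+h]$, let
$$x^*=e^{A_X(t-t_1)}x_1,\qquad z^*=\operatorname{col}(Hx^*,-B^\top Xx^*).$$
Apply the noise $\omega=\gamma^{-2}Xx^*$, $\nu=0$, which is admissible for small $\rho$, and any key values. Whatever the input is, (2) gives
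$$\tfrac d{dt}(x^{*\top}Xx)=-z^{*\top}z+\gamma^2|\omega|^2+x^{*\top}Xg(x),\qquad\tfrac d{dt}|x^*|_X^2=-|z^*|^2+\gamma^2|\omega|^2 .$$
Using $|z|^2\ge2z^{*\top}z-|z^*|^2$, we obtain
$$J_\gamma[t_1,t_1+h]\ge|x_1|_X^2-2(x^{*\top}Xx)(t_1+h)+2\int_{t_1}^{t_1+h}x^{*\top}Xg(x)\,dt.\tag{C.2}$$
Suppose the left side is less than $|x_1|_X^2$. Then $\|z\|\le ME$ on this interval, because $\|\omega\|\le ME$. The Lipschitz bound on $f$ gives $\|\dot x\|\le ME$, and so $\sup|x|\le ME$. Since $x^*$ decays exponentially, the last two terms of (C.2) are $o(1)E^2$.

In all cases, therefore, $J_\gamma[t_1,t_1+h]\ge|x_1|_X^2-o(1)E^2$. Adding (C.1), and taking $h$ large and $\rho$ small, proves (13). ∎

### D. Proofs of Propositions 1 and 2

On a noise-free interval of length at least one, $\|\dot x\|\le M\|z\|$. Hence
$$\sup|x|^2\le\|x\|^2+2\|x\|\,\|\dot x\|\le M\|z\|^2.\tag{D.1}$$

*Proof of Proposition 1.* Shift $t_0$ to $0$. Define $\eta>0$ by $1+2\eta=(\gamma'/\gamma)^2$, so that
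$$(1+2\eta)J_\gamma=J_{\gamma'}+2\eta\|z\|^2.\tag{D.2}$$
Take the filter, $W$ and Lemma 3 at level $\gamma'$, with this $\eta$. Let $\delta=\delta_0e^{-2\mu\tau}$, where $\delta_0<\rho$ is a small constant. The constants $M$ below do not depend on $\delta_0$ or $\tau$.

Fix a large constant $M_1$. If the noise-free continuation has $\|z\|^2_{[0,\tau]}\ge\delta/M_1$, take $t_2=\tau$ and we are done. Otherwise, by (D.1), the data formed by the record and its replay satisfy the first condition in (12) for every $t_1\in[\tau,2\tau]$. They also satisfy $\|u\|^2_{[0,\tau]}\le\delta$.

If $\|u\|^2_{[0,2\tau]}\le\rho$, Lemma 3 reproduces the alarm in a healthy history, which is excluded. So $\|u\|^2_{[0,t_*]}=\rho$ for some $t_*\in(\tau,2\tau)$. We claim that some $t_1\in[\tau,t_*]$ satisfies
$$W(t_1)+\eta\|u\|^2_{[0,t_1]}>(M_0+1)\delta.\tag{D.3}$$
Suppose that there is no such $t_1$.

*Case $\mu>\lambda(\gamma')$.* The function $q=\sqrt{(M_0+2)\delta-W}$ is positive on $[\tau,t_*]$. By (8), $\psi=(p,q)$ solves (6) there. Stability of (4) gives $\|p\|^2_{[0,\tau]}+|\psi(\tau)|^2\le M\delta$. Lemma 2(b) then gives $|\psi(t)|^2\le M\delta e^{2\mu(t-\tau)}$, so $\|p\|^2_{[0,t_*]}\le M\delta_0$. On $[0,t_*]$, it follows that
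$$\|v\|^2=W(t_*)+\gamma'^2\|r\|^2\le M\delta_0,\qquad\rho=\|v-B^\top Xp\|^2\le M\delta_0 .$$

*Case $\mu=\lambda(\gamma')=0$.* On $[0,t_*]$, Lemma 2(d) and (3) give $\gamma'\|r\|\le\|v\|+M\sqrt\delta$. Stability of (4) gives $\|v\|\le M\sqrt\rho$. Hence $W(t_*)\ge-M\sqrt{\rho\delta}$, and the failure of (D.3) gives $\eta\rho\le M\sqrt{\rho\delta_0}$.

Both conclusions are false for small $\delta_0$, which proves the claim. Now apply Lemma 3 at $t_1$. By (13), (D.2) and (D.3),
$$(1+2\eta)J_\gamma[0,t_1+h]\ge\delta .$$
Finally, $t_2=t_1+h$ lies in $[\tau,3\tau]$. ∎

*Proof of Proposition 2.* Fix $h$ and $\rho$ from Lemma 3 at any feasible level, with $\eta=1$. Let $\tau\ge h$ be a delay of the defender. Take a noise-free history up to $t_0+\tau$. Choose the later key values so that the replay with lag $\tau$ raises the alarm by $t_0+2\tau$.

The noise-free healthy run with this key has the same $v_o$. It also has $\hat x=x$, so $|v_o|\le M|z|$. Suppose its energy $\|z\|^2_{[t_0,t_0+2\tau]}$ were below a small constant $c$. Then (D.1) and the assumed gain bound would give (12) for the replay data, with $t_1=2\tau$ and $\delta=\rho$. Lemma 3 would then produce a false alarm.

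So this energy is at least $c$. Repeating the argument on consecutive intervals of length $2\tau$, and using (11), gives $2\tau\varepsilon\ge c$. For small $\varepsilon$, this also excludes delays below $h$. ∎

### E. Proof of Lemma 4

*Step 1: a storage function for the amplifier.* In the linear loop (1), (14), equations (5) and (7) at level $\gamma_1$ give
$$\tfrac d{dt}(U+q^2)\le\gamma_1^2|w|^2-|z|^2-2\eta_0q^2 .$$
By (4), some $\Pi\succ0$ satisfies $\frac d{dt}|\pi|_\Pi^2\le-|\pi|^2+M(|z|^2+|w|^2)$. Choose $\beta_1>0$ with $(1+\beta_1)\gamma_1^2<\gamma^2$, and then a small $\beta_2>0$. The positive definite quadratic form
$$V_1(x,\psi)=(1+\beta_1)(U+q^2)+\beta_2|\pi|_\Pi^2$$
satisfies
$$\dot V_1\le(\gamma^2-c)|w|^2-|z|^2-c(|x|^2+|\psi|^2).\tag{E.1}$$
Since $\gamma>\gamma_0$, the function $V$ satisfies the corresponding inequality for the nominal nonlinear loop.

*Step 2: constant $\theta$.* Let $d=0$ and freeze $\theta\in[0,1]$. Put
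$$x^0=x-\theta\Delta,\qquad x^1=x+(1-\theta)\Delta,\qquad\chi^0=(x^0,\zeta),\qquad\chi^1=(x^1,\psi).$$
Then $|\chi^0|^2+|\chi^1|^2$ is comparable to $|\mathbf x|^2$, uniformly in $\theta$. Substituting in (9) and (16) gives
$$\begin{aligned}\dot x^0&=f(x^0)+B\kappa(\zeta)+\omega+[g(x)-g(x^0)],&\dot\zeta&=f_c(\zeta)+L(Cx^0+\nu),\\ \dot x^1&=Ax^1+BK_1\psi+\omega+[g(x)],&\dot\psi&=A_1\psi+L_1(Cx^1+\nu).\end{aligned}$$
Apart from the bracketed terms, these are the nominal loop and the linear loop, driven by the same noise. Their performance outputs satisfy $z=(1-\theta)z^0+\theta z^1$. For $\beta\in(0,1)$, set
$$\mathcal V_\theta(\mathbf x)=(1-\theta+\beta)V(\chi^0)+(\theta+\beta)V_1(\chi^1).$$
By (10), (E.1) and the convexity of $|\cdot|^2$,
$$\begin{aligned}\dot{\mathcal V}_\theta\le{}&(1+2\beta)(\gamma^2-c)|w|^2-|z|^2-c(1-\theta+\beta)|\chi^0|^2-c(\theta+\beta)|\chi^1|^2\\&+M|\chi^0|\,|g(x)-g(x^0)|+M(\theta+\beta)|\chi^1|\,|g(x)| .\end{aligned}$$
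For $\theta=0$ we have $x^0=x$, so the second line is at most $M\beta|\chi^1||\chi^0|$. Fix $\beta$ so small that this is at most half of $c|\chi^0|^2+c\beta|\chi^1|^2$, and that $(1+2\beta)(\gamma^2-c)<\gamma^2$. For general $\theta$, the second line is $o(|\mathbf x|^2)$ as $\mathbf x\to0$, uniformly in $\theta$. Hence, for every small $\rho_2$,
$$\dot{\mathcal V}_\theta\le\gamma^2|w|^2-|z|^2-c(|\mathbf x|^2+|w|^2)\qquad\text{whenever }\theta=0\text{ or }|\mathbf x|\le\rho_2.\tag{E.2}$$

*Step 3: variable $\theta$.* Given $\eta>0$, choose $\Theta$ as in the lemma with $a|\Theta'(a)|\le\eta$ for all $a\ge0$. This is possible when $\rho_2/\rho_1$ is large. Let $\vartheta=\Theta(|\mathbf x|)$ and $\mathcal V(\mathbf x)=\mathcal V_\vartheta(\mathbf x)$. At every state, (E.2) applies with the frozen value $\vartheta$. Two errors remain.

First, the controller uses $\theta=\Theta(|\xi|)$ instead of $\vartheta$. Every term multiplied by $\theta$ in (16) is bounded by $M|\xi|$, and
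$$|\theta-\vartheta|\,|\xi|\le\eta|\xi|\ln(|\mathbf x|/|\xi|)\le\eta|\mathbf x| .$$
So $\dot{\mathbf x}$ and $z$ differ from their frozen values by at most $M\eta|\mathbf x|$.

Second, $\vartheta$ varies in time. We have $|\partial_\theta\mathcal V_\theta|\le M|\mathbf x|^2$ and $|\dot\vartheta|\le\eta|\dot{\mathbf x}|/|\mathbf x|$.

Together these errors add at most $M\eta|\mathbf x|(|\mathbf x|+|w|)$ to (E.2), which is absorbed for small $\eta$. A nonzero $d$ adds at most $M|d|(|\mathbf x|+|d|)$. Young's inequality then gives (17). ∎

### F. Proof of Proposition 3

*Step 1: no false alarms.* Since $\theta=0$ when $|\xi|\ge\rho_2$, outside tests the pair $\chi=(x,\zeta)$ obeys the nominal closed-loop equations up to a perturbation of size at most $M\rho_2$. By (10),
$$\dot V\le\gamma_0^2\bar w^2-c_4|\chi|^2+M\rho_2|\chi| .$$
On the set $V\ge c_1R^2$, we have $c_4|\chi|^2\ge c_1c_4R^2/c_2>\gamma_0^2\bar w^2$. Fix $\rho_2$ so small that $\dot V\le-c$ on this set and Lemma 4 applies.

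Outside tests, the set $\mathcal D=\{V\le c_1R^2\}$ is then forward invariant, and it is reached in bounded time from bounded sets. It contains the initial state, and $|x|\le R$ on it. During a test that starts in $\mathcal D$, Gronwall's inequality bounds $\chi$, and hence $d_u$, by constants independent of the seeds and of $N$.

Tests start at least $N$ blocks apart. For large $N$, induction shows that every test starts in $\mathcal D$. So its output lies in $\mathcal Y_{i_j}$, and there is no alarm. Moreover, each test contributes at most a constant $M_T$ to the integral of the last term in (17).

*Step 2: performance.* On a loud block,
$$\rho_1^2<\sup|\xi|^2\le\|\xi\|^2+2\|\xi\|\,\|\dot\xi\|\le M\big(\|\mathbf x\|^2+\|w\|^2+\|d\|^2\big).$$
So the dissipation term $-c(\cdots)$ in (17) contributes at most $-e_0$ on each loud block, for a constant $e_0>0$. The seed of block $j$ contributes at most $M_sa_j^2$, for a constant $M_s$. Choose $\bar a$ and enlarge $N$ so that
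$$M_s\bar a^2\le e_0/2,\qquad M_T\le Ne_0/2 .$$
Each seed raised to $\bar a$ is preceded by its own loud block, and each test by its own $N$ loud blocks. Integrating (17) therefore gives $J_\gamma[0,t]\le M_s\sum_{jP\le t}\underline a_j^2$. This proves (a).

*Step 3: detection.* Let $j\ge j_T$, and condition on all key values drawn before time $jP$. Then $\xi(jP)$, $a_j$ and the received signal are fixed. Let $n_j$ be the number of consecutive quiet blocks starting with block $j$.

On the event $n_j\ge i\ge1$, we have $\theta=1$ throughout these $i$ blocks. So $\psi$ obeys the linear equation (14), forced by the fixed received signal and by seeds with amplitudes $a_j,\underline a_{j+1},\dots,\underline a_{j+i-1}$. Tests do not enter this equation. By (15), on this event,
$$\ell^*\psi((j+i)P)=\Lambda^ia_j\varrho_j\,\ell^*\psi_0+\Xi,$$
where $\Xi$ is a fixed affine function of $\varrho_{j+1},\dots,\varrho_{j+i-1}$, and so is independent of $\varrho_j$. The left side has modulus at most $\rho_1$. Given $\Xi$, this confines $\varrho_j$ to an interval of length at most $2\rho_1/(|\Lambda|^ia_j|\ell^*\psi_0|)$. Hence
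$$\mathbb P(n_j\ge i\mid\text{past})\le Me^{-\mu Pi}/a_j.\tag{F.1}$$

Since $a_{j_T}\ge\underline a_{j_T}$, with probability at least $1-\alpha/2$ a loud block with index at least $j_T$ ends by time $T+\mu^{-1}\ln(1/\underline a_{j_T})+M$. After each loud block the next seed has amplitude $\bar a$. By (F.1), the conditional expected time to the end of the next loud block is therefore bounded by a constant. The same then holds for the time to the end of the next test.

The start of a test is determined before its bit is drawn. The signal received during the test lies in at most one of $\mathcal Y_0$ and $\mathcal Y_1$. So each test raises the alarm with conditional probability at least $1/2$. Summing a geometric series, the expected time from the end of the first loud block to the alarm is at most a constant $M'$. By Markov's inequality, this time exceeds $2M'/\alpha$ with probability at most $\alpha/2$. This proves (b). ∎
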